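\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\BB}{\mathfrak B}
\newcommand{\RR}{\mathfrak R}
\newcommand{\W}{\mathcal W}
\newcommand{\LL}{\mathcal L}
\newcommand{\PP}{\mathcal P}
\newcommand{\DD}{\mathcal D}
\newcommand{\U}{\mathcal U}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Lip}{\operatorname{Lip}}

\title{Sharp Recovery Rates and Consistent PINNs\\ for Elliptic Obstacle Problems with Boundary Contact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constants, the smallest worst-case error with which the solution of an elliptic obstacle problem, alone or with its Lagrange multiplier, can be recovered from $m$ point values of Besov data. Khan, Mardal and Mishra stated that this error is governed by the three recovery exponents of the source, the boundary datum and the obstacle. We show that two further exponents are needed. They come from a boundary layer that forms where the obstacle meets the boundary datum, and they disappear when the two are uniformly separated. We then construct a discrete mixed loss that controls the error of trial pairs which need not satisfy the boundary condition or either sign constraint. Its near-minimizers over a class of $\tanh$ networks of polynomial size attain the optimal rate, although the exact multiplier may be discontinuous.
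\end{abstract}

\section{Introduction}
Let $\Omega=(0,1)^d$, $d\ge2$, and $\Gamma=\partial\Omega$. Given a source $f$, an obstacle $\psi$ and a boundary datum $g$ with $g\ge\psi$ on $\Gamma$, the obstacle problem asks for $u\in H^1(\Omega)$ and $\lambda\in H^{-1}(\Omega)$ with
\begin{subequations}\label{prob}
\begin{align}
-\Delta u-\lambda&=f\quad\text{in }\Omega,\\
u\ge\psi,\quad\lambda\ge0,\quad\lambda(u-\psi)&=0\quad\text{in }\Omega,\\
u&=g\quad\text{on }\Gamma.
\end{align}
\end{subequations}
Read as a variational inequality, it is uniquely solvable \cite{KS,Rod}. We study how accurately $(u,\lambda)$ can be computed from finitely many point values of the data.

Finite element error analysis for \eqref{prob} goes back to Falk \cite{Falk}; see \cite{GSV,Fuh} for mixed and least-squares methods. Inhomogeneous Dirichlet data are treated in \cite{FPP,GG}, and their influence on the contact set in \cite{BL}.

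Physics-informed neural networks (PINNs) \cite{RPK} use only point values. For the Poisson equation, Bonito, DeVore, Petrova and Siegel \cite{BDPS} derived optimal recovery rates under Besov assumptions, building on sampling theory \cite{NT,Vyb}. They also introduced consistent PINNs (CPINNs), whose discrete loss bounds the energy error. An extension to curved domains is given in \cite{Singh}. Damircheli \cite{Dam} certifies neural approximations of parabolic obstacle problems, with fully known data and exactly imposed zero boundary values.

The closest work is that of Khan, Mardal and Mishra \cite{KMM}, who proposed a mixed CPINN loss for \eqref{prob}. Their Theorem 4.1 states that the optimal recovery rate is $m^{-\min\{a,b,c\}}$, where $a,b,c$ are the recovery exponents of $f$ in $H^{-1}(\Omega)$, $g$ in $H^{1/2}(\Gamma)$ and $\psi$ in $H^1(\Omega)$. Their Theorem 5.3 bounds the error of a pair $(v,\mu)$ by the discrete loss and a remainder, provided that the pair is \emph{admissible}: $v=g$ on $\Gamma$, and $v\ge\psi$, $\mu\ge0$ throughout $\Omega$.

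Three difficulties remain. First, the rate is derived from Lipschitz dependence of $u$ on the data. This fails when $g$ may touch $\psi$, and both theorems are false for some Besov parameters (Section~\ref{sec:ex}). Second, admissibility cannot be checked from samples. Third, the remainder contains a Besov norm of $\mu$ that must blow up as $\mu$ approaches a discontinuous multiplier. As a result, a bound of that form cannot in general certify an error below $m^{-3/(2d)}$, however smooth the data are.

\subsection{Our contribution}
We resolve these three points for all Besov parameters considered in \cite{KMM}, and for some others.
\begin{itemize}
\item \textbf{The sharp recovery rate.} Theorem~\ref{thm:OR} shows that the optimal error has order
\[
m^{-\min\{a,\,b,\,c,\,b^*,\,c^*\}},
\]
apart from one endpoint, where the term $m^{-a}$ carries an exact factor $\sqrt{\log m}$. For $f\in H^s(\Omega)$, $\psi\in H^{\check s}(\Omega)$ and $g$ a trace from $H^{\bar s}(\Omega)$,
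\[
a=\frac sd,\quad b=\frac{\bar s-1}{d-1},\quad c=\frac{\check s-1}{d},\quad
b^*=\frac34\cdot\frac{\bar s-1/2}{d-1},\quad c^*=\frac34\cdot\frac{\check s-1/2}{d-1}.
\]
The exponents $b^*$ and $c^*$ drop out under a fixed gap between $g$ and $\psi$.
\item \textbf{Stability under boundary contact.} The upper bound rests on a H\"older estimate with the optimal exponent $3/4$ for perturbations of the boundary datum (Theorem~\ref{thm:stab}).
\item \textbf{Residual control without admissibility.} Theorem~\ref{thm:control} bounds the error of every sufficiently smooth pair by a computable loss. The norm of the pair multiplies only a term that can be made arbitrarily small without further samples of the data.
\item \textbf{Attainment by networks.} Near-minimizers of this loss achieve the optimal rate (Theorem~\ref{thm:net}). No regularity of $\lambda$ or of the free boundary is assumed.
\end{itemize}
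The mixed functional comes from \cite{Fuh,KMM}. The discrete $L^\gamma$ and $H^{1/2}$ norms come from \cite{BDPS}, and local interpolation and bump functions are the usual tools of sampling theory.

\subsection{Outline of the paper}
Section~\ref{sec:set} fixes the data classes and proves the stability estimate. Section~\ref{sec:disc} defines the discrete loss. The recovery rate is proved in Section~\ref{sec:OR}, and residual control and attainment in Section~\ref{sec:norm}. Section~\ref{sec:ex} compares the results with \cite{KMM} on explicit examples.

\section{Functional setting and optimization formulation}\label{sec:set}
\subsection{Function spaces}
We write $t_\pm=\max\{\pm t,0\}$ and $\|\cdot\|_{-1}$ for the norm of $H^{-1}(\Omega)$. The space $H^{1/2}$ is taken on $\Gamma$, with the Gagliardo norm. Other norms are on $\Omega$ unless indicated. As in \cite{KMM}, pairs are measured by
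\[
\|(v,\mu)\|_U^2=\|v\|_{H^1}^2+\|\Delta v+\mu\|_{-1}^2\asymp\|v\|_{H^1}^2+\|\mu\|_{-1}^2 .
\]

\textbf{Besov spaces.} The norm of $B^s_{pq}(\Omega)$ is $\|z\|_{L^p}+\|t^{-s}\omega_r(z,t)_p\|_{L^q((0,1),dt/t)}$, where $\omega_r$ is the modulus of smoothness of order $r>s$. We use three spaces,
\[
\BB=B^s_{pq}(\Omega),\qquad\check\BB=B^{\check s}_{\check p\check q}(\Omega),\qquad\bar\BB=B^{\bar s}_{\bar p\bar q}(\Omega),
\]
with all lower indices in $[1,\infty]$ and $s>d/p$, $\check s>d/\check p$, $\bar s>d/\bar p$. Each embeds compactly in $C(\overline\Omega)$. Fix an integer $r>\max\{1,s,\check s,\bar s\}$. Constants in $\lesssim$ and $\asymp$ depend only on $d$ and these parameters. The data class is
\[
\mathcal A=\{(f,\psi,g):\ \|f\|_\BB\le1,\ \|\psi\|_{\check\BB}\le1,\ \|g\|_{\bar\BB}\le1,\ g\ge\psi\text{ on }\Gamma\}.
\]
Only the trace of $g$ enters \eqref{prob} or is sampled. Set
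\[
\beta_t(s,p)=\frac{s-1/p}{d-1}-\Big(\frac1p-\frac1t\Big)_+
\]
and define
\begin{equation}\label{exps}
\begin{gathered}
a=\frac sd-\Big(\frac1p-\frac12-\frac1d\Big)_+,\quad
b=\beta_2(\bar s,\bar p)-\frac1{2(d-1)},\quad
c=\frac{\check s-1}d-\Big(\frac1{\check p}-\frac12\Big)_+,\\
b^*=\tfrac34\beta_{3/2}(\bar s,\bar p),\qquad c^*=\tfrac34\beta_{3/2}(\check s,\check p),\qquad\alpha=\min\{b,c,b^*,c^*\}.
\end{gathered}
\end{equation}
The range of \cite{KMM} is $\bar p,\check p\le2$, and there we assume nothing more. If $\bar p>2$ we assume $b>0$, and if $\check p>2$ we assume $\check s\ge2$. All exponents in \eqref{exps} are then positive.

\subsection{Minimization problem}
For $F\in H^{-1}(\Omega)$ and $0\le\xi\in H^{1/2}$, let $\W(F,\xi)$ be the minimizer of $\frac12\|\nabla w\|_{L^2}^2-\langle F,w\rangle$ among $w\in H^1(\Omega)$ with $w\ge0$ and $w|_\Gamma=\xi$. Its multiplier is $\lambda=-\Delta w-F\ge0$. The usual reduction to a zero obstacle reads
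\begin{equation}\label{shift}
u=\psi+\W(F,\xi),\qquad F=f+\Delta\psi,\qquad\xi=(g-\psi)|_\Gamma .
\end{equation}
We use two classical facts \cite{KS,Rod}:
\begin{equation}\label{classical}
\|\W(F_1,\xi)-\W(F_2,\xi)\|_{H^1}\lesssim\|F_1-F_2\|_{-1},\qquad
\W(F,\xi_1)\le\W(F,\xi_2)\ \text{ if }\xi_1\le\xi_2 .
\end{equation}
The competitors $(1\pm t\chi)w$ give $\langle\lambda,\chi w\rangle=0$ for $\chi\in C_c^\infty(\Omega)$. If $F\in L^2$, the competitors $(w-t\chi)_+$ with $\chi\ge0$ give $-\Delta w\le F_+$. This yields the Lewy--Stampacchia inequality and pointwise complementarity:
\begin{equation}\label{LS}
0\le\lambda\le F_-,\qquad\lambda w=0\quad\text{a.e.}
\end{equation}

For $F\in C(\overline\Omega)$ put $[F]_\rho=\max_{i}\|\sup_{x_i}|F|\|_{L^\rho((0,1)^{d-1})}$, where the norm is taken in the variables other than $x_i$.

\begin{theorem}\label{thm:stab}
Let $\tau\in[3/2,2]$, $1/\rho=2-3/\tau$ and $F\in C(\overline\Omega)$. For nonnegative $\xi_1,\xi_2\in H^{1/2}$ and $e=\xi_1-\xi_2$,
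\[
\|\W(F,\xi_1)-\W(F,\xi_2)\|_{H^1}^2\lesssim\|e\|_{H^{1/2}}^2+[F]_\rho^{1/2}\|e\|_{L^\tau(\Gamma)}^{3/2}.
\]
\end{theorem}

\begin{proof}
We may assume $e\ne0$. Let $y$ be the difference of the solutions, let $\lambda_1,\lambda_2$ be their multipliers, and let $z\in H^1(\Omega)$ have trace $e$. By \eqref{LS}, $(\lambda_1-\lambda_2)y\le0$ and $|\lambda_1-\lambda_2|\le|F|$. Testing $-\Delta y=\lambda_1-\lambda_2$ with $y-z$ gives the estimate of Falk type
\begin{equation}\label{falk}
\|\nabla y\|_{L^2}^2\le\|\nabla z\|_{L^2}^2+2\int_\Omega|F||z| .
\end{equation}
We choose $z$ supported in a layer whose width depends on the local size of $e$.

Consider the face $\{x_d=0\}$. By reflection and a cutoff, extend $|e|$ from this face to $e_0\ge0$ on $\mathbb R^{d-1}$, with $H^{1/2}$ and $L^\tau$ norms bounded by constant multiples of those of $e$. Let $Z(x',x_d)$ be the Poisson extension of $e_0$, and $M$ the Hardy--Littlewood maximal function of $e_0$. Then \cite{Stein}
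\[
\|\nabla Z\|_{L^2}\lesssim\|e\|_{H^{1/2}},\qquad0\le Z(x',x_d)\le M(x'),\qquad\|M\|_{L^\tau(\mathbb R^{d-1})}\lesssim\|e\|_{L^\tau(\Gamma)}.
\]
For $A>0$ set $Y=(Z-Ax_dZ^{\tau-1})_+$. Where $Y>0$ we have $Ax_d<Z^{2-\tau}\le M^{2-\tau}$, and hence $|\nabla Y|\le|\nabla Z|+AM^{\tau-1}$. Integrate first in $x_d$, and apply H\"older's inequality with $1/\rho+(3-\tau)/\tau=1$. For any $K>[F]_\rho$ we get
\[
\|\nabla Y\|_{L^2}^2+\int_\Omega|F|Y\lesssim\|e\|_{H^{1/2}}^2+A\|e\|_{L^\tau(\Gamma)}^\tau+A^{-1}K\|e\|_{L^\tau(\Gamma)}^{3-\tau}.
\]
With $A=K^{1/2}\|e\|_{L^\tau(\Gamma)}^{3/2-\tau}$, each of the last two terms equals $K^{1/2}\|e\|_{L^\tau(\Gamma)}^{3/2}$. The function $Y$ lies in $H^1(\Omega)$ and has trace $|e|$ on the chosen face.

Let $\bar Y$ be the sum of these functions over the $2d$ faces, so that $\bar Y\ge|e|$ on $\Gamma$. Take an extension $z_0$ of $e$ with $\|z_0\|_{H^1}\lesssim\|e\|_{H^{1/2}}$, and put $z=\max\{-\bar Y,\min\{z_0,\bar Y\}\}$. Then $z|_\Gamma=e$, $|z|\le\bar Y$ and $|\nabla z|\le|\nabla z_0|+|\nabla\bar Y|$. Insert $z$ in \eqref{falk}, use $\|y\|_{H^1}\lesssim\|\nabla y\|_{L^2}+\|e\|_{L^2(\Gamma)}$, and let $K\downarrow[F]_\rho$.
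\end{proof}

\subsection{Loss formulation}
Combining Theorem~\ref{thm:stab} with the mixed estimate of \cite{Fuh} and \cite[Theorem 2.1]{KMM} removes the need for exact boundary values.

\begin{corollary}\label{cor:loss}
Let $\tau,\rho$ be as in Theorem~\ref{thm:stab}, and let $F\in H^{-1}(\Omega)$, $\hat F\in C(\overline\Omega)$ and $0\le\xi\in H^{1/2}$. For nonnegative $\tilde w\in H^1(\Omega)$ and $\tilde\mu\in L^2(\Omega)$,
\begin{align*}
\|\W(F,\xi)-\tilde w\|_{H^1}^2\lesssim{}&\|F-\hat F\|_{-1}^2+\|\Delta\tilde w+\tilde\mu+\hat F\|_{-1}^2+\int_\Omega\tilde\mu\tilde w\\
&+\|\tilde w-\xi\|_{H^{1/2}}^2+[\hat F]_\rho^{1/2}\|\tilde w-\xi\|_{L^\tau(\Gamma)}^{3/2}.
\end{align*}
\end{corollary}

\begin{proof}
Let $w^\sharp=\W(\hat F,\tilde w|_\Gamma)$ and $y=\tilde w-w^\sharp\in H^1_0(\Omega)$. The variational inequality gives $\int\nabla w^\sharp\cdot\nabla y\ge\int\hat Fy$. Since $\tilde\mu y\le\tilde\mu\tilde w$,
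\[
\|\nabla y\|_{L^2}^2\le-\langle\Delta\tilde w+\tilde\mu+\hat F,y\rangle+\int_\Omega\tilde\mu\tilde w .
\]
The inequalities of Poincar\'e and Young bound $\|y\|_{H^1}^2$ by the second and third terms of the claim. The other terms bound $\|\W(F,\xi)-w^\sharp\|_{H^1}^2$, by \eqref{classical} and Theorem~\ref{thm:stab}.
\end{proof}

\section{Discretization method of PINNs}\label{sec:disc}
\subsection{Grids and interpolation}
All grid levels are at least $j_0=\lceil\log_2(4r)\rceil$. For $h=2^{-j}$, let $G_j=h\mathbb Z^d\cap\overline\Omega$ and $\bar G_j=G_j\cap\Gamma$, and let $\DD_j$ be the set of closed cells of this grid. For $Q\in\DD_j$, let $Q^*$ be the box of points in $\overline\Omega$ within $\ell^\infty$-distance $2rh$ of $Q$. With $\Pi_r$ the polynomials of total degree less than $r$, put
\[
E_Q(z)=\min_{P\in\Pi_r}\|z-P\|_{L^\infty(Q^*)},\qquad E_j(z)=(E_Q(z))_{Q\in\DD_j}.
\]
Sequences $\sigma=(\sigma_Q)_{Q\in\DD_j}$ are measured by
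\[
|\sigma|_t=\Big(h^d\sum_{Q}|\sigma_Q|^t\Big)^{1/t},\qquad
|\sigma|_{t,\Gamma}=\Big(h^{d-1}\sum_{Q\cap\Gamma\ne\emptyset}|\sigma_Q|^t\Big)^{1/t}.
\]

We need a smooth interpolant. Choose $\varphi\in C_c^\infty(-1,1)$ with $\sum_{i\in\mathbb Z}\varphi(\cdot-i)=1$. In one variable, map $z$ to $\sum_{i=0}^{2^j}\varphi(t/h-i)P_i(t)$, where $P_i$ is the Lagrange polynomial of $z$ at $r$ consecutive nodes of $[0,1]$ that include $ih$. The tensor product of these maps has the form $S_jz=\sum_{x\in G_j}z(x)L_x$. It interpolates on $G_j$ and reproduces $\Pi_r$. Each $L_x$ is smooth, is supported within $\ell^\infty$-distance $rh$ of $x$, and satisfies $|\nabla^iL_x|\le C_ih^{-i}$. For $x\notin\Gamma$ it vanishes on $\Gamma$, so the trace of $S_jz$ depends only on $z|_{\bar G_j}$. Subtracting a best polynomial on $Q^*$ gives, for $Q\in\DD_j$,
\begin{equation}\label{local}
\|z-S_jz\|_{L^\infty(Q)}+\sum_{i=0}^2h^i\|\nabla^i(S_{j+1}-S_j)z\|_{L^\infty(Q)}+h^r\|\nabla^rS_jz\|_{L^\infty(Q)}\lesssim E_Q(z).
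\end{equation}

Fix levels $k\le\bar k$. We sample $f,\psi$ on $G_k$ and $g,\psi$ on $\bar G_{\bar k}$. These values determine
\[
\hat f=S_kf,\qquad\hat\psi=S_k\psi,\qquad\hat F=\hat f+\Delta\hat\psi,\qquad\hat\xi=S_{\bar k}(g-\psi)|_\Gamma .
\]

\subsection{CPINNs framework using mixed loss}
Let $\gamma=2d/(d+2)$ if $d\ge3$, and $\gamma=\min\{p,2\}$ if $d=2$. Let $\nu_j=j$ if $(d,p)=(2,1)$, and $\nu_j=1$ otherwise. From now on,
\begin{equation}\label{tau}
\frac1\tau\ \text{ is the point of }\Big[\frac12,\frac23\Big]\text{ nearest to }\ \frac12+\frac c3-\frac1{2(d-1)},\qquad\frac1\rho=2-\frac3\tau .
\end{equation}
We also set
\[
\kappa=(d-1)c,\qquad K_j=2^{j(3/2-\kappa)_+},\qquad D_j(e)=\|e\|_{H^{1/2}}^2+K_j^{1/2}\|e\|_{L^\tau(\Gamma)}^{3/2}.
\]
For sufficiently smooth obstacles, $\tau=3/2$ and $K_j=1$. The functional $D_j$ is nondecreasing in $j$, and $D_j(e+e')\le2D_j(e)+2D_j(e')$.

Trial functions are evaluated at a collocation level $\ell\ge\bar k$, with $\eta=2^{-\ell}$. Following \cite{BDPS}, define
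\begin{gather*}
\|z\|_{*,t}=\Big(\eta^d\sum_{x\in G_\ell}|z(x)|^t\Big)^{1/t},\qquad
\|z\|_{*,t,\Gamma}=\Big(\eta^{d-1}\sum_{x\in\bar G_\ell}|z(x)|^t\Big)^{1/t},\\
\|z\|_{*,H^{1/2}}^2=\|z\|_{*,2,\Gamma}^2+\eta^{2d-2}\sum_{x\ne y\in\bar G_\ell}\frac{|z(x)-z(y)|^2}{|x-y|^d}.
\end{gather*}

Signs are tested through Bernstein coefficients. For $Q\in\DD_\ell$, interpolate $z$ by a polynomial of coordinate degree less than $r$, on a block of $r^d$ adjacent nodes containing the vertices of $Q$. Let $\pi_Q(z)$ be the largest negative part of its Bernstein coefficients on $Q$, and put $\pi(z)=(\pi_Q(z))_Q$. The Bernstein basis is a nonnegative partition of unity, and each coefficient is an affine combination of nodal values with bounded weights. Therefore
\begin{equation}\label{bern}
z\ge-\pi_Q(z)-CE_Q(z)\ \text{ on }Q,\qquad\pi(z)=0\ \text{ if }\min z\ge C\eta\Lip(z).
\end{equation}

For a pair $(v,\mu)$ write
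\begin{equation}\label{res}
w=v-\hat\psi,\qquad R=\Delta v+\mu+\hat f,\qquad e=w|_\Gamma-\hat\xi .
\end{equation}
The loss is
\begin{equation}\label{loss}
\begin{aligned}
\LL(v,\mu)&=\nu_\ell\|R\|_{*,\gamma}^2+\|e\|_{*,H^{1/2}}^2+\|\mu w\|_{*,1}+K_k^{1/2}\|e\|_{*,\tau,\Gamma}^{3/2}+\PP,\\
\PP&=\nu_\ell|\pi(\mu)|_\gamma^2+\eta^{-2}|\pi(w)|_2^2+K_k^{1/2}|\pi(w)|_{\tau,\Gamma}^{3/2}.
\end{aligned}
\end{equation}
It is an explicit function of the data samples and of the values of $v,\Delta v,\mu$ on $G_\ell$. For $k=\bar k=\ell$, its first three terms correspond to the loss of \cite{KMM}.

\section{Optimal recovery}\label{sec:OR}
Let $f,\psi$ be sampled on $\mathcal X\subset\overline\Omega$, and $g$ on $\mathcal Y\subset\Gamma$. The optimal recovery error is
\[
R_m^*=\inf_{|\mathcal X|+|\mathcal Y|\le m}\ \inf_{\mathsf A}\ \sup_{(f,\psi,g)\in\mathcal A}\|u-\mathsf A(f|_{\mathcal X},\psi|_{\mathcal X},g|_{\mathcal Y})\|_{H^1},
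\]
where $\mathsf A$ ranges over all maps into $H^1(\Omega)$. For fixed sites, the inner infimum is within a factor two of the supremum of the distances between solutions whose data have the same samples. Put $\Lambda_m=\sqrt{\log m}$ if $(d,p)=(2,1)$, and $\Lambda_m=1$ otherwise.

\begin{theorem}\label{thm:OR}
For all sufficiently large $m$,
\begin{equation}\label{rate}
R_m^*\asymp\Lambda_mm^{-a}+m^{-\min\{b,\,c,\,b^*,\,c^*\}}.
\end{equation}
If $\mathcal A$ is restricted by $g\ge\psi+\delta$ on $\Gamma$, with $\delta>0$ fixed and sufficiently small, the order is $\Lambda_mm^{-a}+m^{-\min\{b,c\}}$, with constants depending on $\delta$. Both statements also hold for the recovery of $(u,\lambda)$ in $\|\cdot\|_U$.
\end{theorem}

\subsection{Recovery of the data}
We first record the standard local approximation bounds in the form needed here; compare \cite{DP,BDPS}.

\begin{lemma}\label{lem:E}
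Let $B^s_{pq}$ stand for any of the three spaces, and let $\|z_0\|_{B^s_{pq}}\le1$. If $z=z_0$, or $z=S_iz_0$ with $i\le j$, then for $1\le t\le\infty$,
\[
|E_j(z)|_t\lesssim2^{-j(s-d(1/p-1/t)_+)},\qquad|E_j(z)|_{t,\Gamma}\lesssim2^{-j(d-1)\beta_t(s,p)}.
\]
\end{lemma}

\begin{proof}
It suffices to show that $\|E_j(z)\|_{\ell^p}\lesssim2^{-j(s-d/p)}$. The claims then follow from $\ell^p\subset\ell^t$ if $t\ge p$, and from H\"older's inequality if $t<p$.

Let $P_Q\in\Pi_r$ be a best approximation to $z_0$ in $L^p(Q^*)$, with error $\delta_Q$. Whitney's inequality, summed over cells \cite{DP}, gives $\|(\delta_Q)_{Q\in\DD_n}\|_{\ell^p}\lesssim\omega_r(z_0,2^{-n})_p\lesssim2^{-ns}$. Given $Q\in\DD_j$ and $x\in Q^*$, choose nested cells $Q_n\in\DD_n$, $n\ge j$, with $x\in Q_n\subset Q^*$. By continuity, $P_{Q_n}(x)\to z_0(x)$. Telescoping and the equivalence of norms on $\Pi_r$ yield
\[
E_Q(z_0)\lesssim\sum_{n\ge j}2^{nd/p}\max\{\delta_{Q'}:Q'\in\DD_n,\ Q'\subset Q^*\}.
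\]
The boxes $Q^*$ have bounded overlap and $s>d/p$, so the bound for $z_0$ follows.

By Taylor's formula and \eqref{local},
\[
E_Q(S_iz_0)\lesssim2^{(i-j)r}\max\{E_{Q'}(z_0):Q'\in\DD_i,\ Q'\cap Q^*\ne\emptyset\}.
\]
Each $Q'$ occurs for $O(2^{(j-i)d})$ cells $Q$. The $\ell^p$ norm is therefore at most $C2^{(i-j)(r-d/p)}2^{-i(s-d/p)}\le C2^{-j(s-d/p)}$.
\end{proof}

If $|z|\le\sigma_Q$ on each $Q\in\DD_j$, then
\begin{equation}\label{neg}
\|z\|_{-1}^2\lesssim\nu_j|\sigma|_\gamma^2 .
\end{equation}
For $\gamma>1$ this is the Sobolev embedding. For $(d,p)=(2,1)$, apply the planar inequality $\|\varphi\|_{L^t}\lesssim\sqrt t\,\|\varphi\|_{H^1}$ with $t=j$, and note that $|\sigma|_{j/(j-1)}\le4|\sigma|_1$.

\begin{lemma}\label{lem:data}
Let $z$ be as in Lemma~\ref{lem:E}, and put $\tilde m=2^{jd}$, $\bar m=2^{j(d-1)}$.
\begin{enumerate}
\item[(i)] For $\BB$: $\ \nu_j|E_j(z)|_\gamma^2+\|z-S_jz\|_{-1}^2\lesssim\nu_j\tilde m^{-2a}$.
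\item[(ii)] For $\check\BB$: $\ 2^j|E_j(z)|_2+\|z-S_jz\|_{H^1}\lesssim\tilde m^{-c}$.
\item[(iii)] For $\check\BB$ and $\bar\BB$: $\ \|z-S_jz\|_{H^{1/2}}\lesssim\bar m^{-\min\{b,c\}}$, and
\[
K_j^{1/2}|E_j(z)|_{\tau,\Gamma}^{3/2}+D_j(z-S_jz)\lesssim\bar m^{-2\alpha}.
\]
\end{enumerate}
Moreover, $[\hat F]_\rho\lesssim K_k$ for all data in $\mathcal A$.
\end{lemma}

\begin{proof}
Part (i) follows from Lemma~\ref{lem:E}, \eqref{local} and \eqref{neg}. Next write $z-S_jz=\sum_{n\ge j}z_n$, with $z_n=(S_{n+1}-S_n)z$. For $\check\BB$ we have $\|z_n\|_{H^1}\lesssim2^n|E_n(z)|_2\lesssim2^{-ndc}$, which proves (ii).

In (iii), let $p$ and $\beta_t$ refer to the space in question, and put $b'=\beta_2-\frac1{2(d-1)}$. Then $b'=b$ for $\bar\BB$, and $b'\ge dc/(d-1)>c$ for $\check\BB$. The function $(1-2^n\dist(\cdot,\Gamma))_+z_n$ has the same trace as $z_n$ and is supported in the boundary cells. Hence
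\[
\|z_n\|_{H^{1/2}}\lesssim2^{n/2}|E_n(z)|_{2,\Gamma}\lesssim2^{-n(d-1)b'},
\]
and summation gives the first bound. Since $\|z-S_jz\|_{L^\tau(\Gamma)}\lesssim|E_j(z)|_{\tau,\Gamma}\lesssim\bar m^{-\beta_\tau}$, it remains to estimate $X=K_j^{1/2}\bar m^{-3\beta_\tau/2}$.
\begin{itemize}
\item If $\kappa\le3/2$, then $\tau=2$ and $X=\bar m^{-(c+3b')/2}$.
\item If $\kappa>3/2$ and $\tau\le\max\{p,3/2\}$, then $K_j=1$ and $\beta_\tau=\beta_{3/2}$. Thus $X$ is $\bar m^{-2b^*}$ or $\bar m^{-2c^*}$.
\item If $\kappa>3/2$ and $\tau>\max\{p,3/2\}$, then $3/2<\tau<2$. By \eqref{tau}, $\beta_\tau=\beta_2+1/\tau-1/2=b'+c/3$, so again $X=\bar m^{-(c+3b')/2}$.
\end{itemize}
In each case $X\le\bar m^{-2\alpha}$.

Finally, $(d-1)/\rho$ is the point of $[0,(d-1)/2]$ nearest to $1+d/2-\kappa$. Using $\rho\ge2$, $dc=\kappa+c$, \eqref{local} and (ii), we obtain
\[
[\Delta(S_{j+1}-S_j)\psi]_\rho\lesssim2^{2j-j(d-1)/\rho}\|E_j(\psi)\|_{\ell^2}\lesssim2^{j(1+d/2-dc-(d-1)/\rho)}\le2^{-jc}K_j .
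\]
Sum over $j_0\le j<k$, and add $\|\hat f\|_{L^\infty}+\|\Delta S_{j_0}\psi\|_{L^\infty}\lesssim1$.
\end{proof}

Define the remainder
\[
\RR(k,\bar k)=\nu_k2^{-2kda}+2^{-2kdc}+2^{-2\bar k(d-1)\alpha}.
\]
Lemma~\ref{lem:data} shows that
\begin{equation}\label{dataerr}
\|f-\hat f\|_{-1}^2+\|\psi-\hat\psi\|_{H^1}^2+\|F-\hat F\|_{-1}^2+D_k(\xi-\hat\xi)\lesssim\RR(k,\bar k).
\end{equation}
We call $k,\bar k$ \emph{balanced} if they are the largest levels with $|G_k|\le m/3$ and $|\bar G_{\bar k}|\le m/3$. Then $k\le\bar k$ and $2^{kd}\asymp2^{\bar k(d-1)}\asymp m$, so $\RR(k,\bar k)^{1/2}$ has the order in \eqref{rate}.

\subsection{Optimal recovery of $u$ and of the mixed pair}
\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:OR}]
Take balanced levels, $\mathcal X=G_k\cup\bar G_{\bar k}$ and $\mathcal Y=\bar G_{\bar k}$. Two triples with equal samples share $\hat f,\hat\psi,\hat F,\hat\xi$. Use \eqref{shift}, replace each $F_i$ by $\hat F$ through \eqref{classical}, and apply Theorem~\ref{thm:stab}. This gives
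\[
\|u_1-u_2\|_{H^1}^2\lesssim\sum_{i=1}^2\Big(\|\psi_i-\hat\psi\|_{H^1}^2+\|F_i-\hat F\|_{-1}^2+D_k(\xi_i-\hat\xi)\Big)\lesssim\RR(k,\bar k).
\]

Now suppose $g\ge\psi+\delta$ on $\Gamma$, and let $Hg$ be the harmonic extension of $g|_\Gamma$. Since $-\Delta u\ge-C$, the maximum principle gives $u\ge Hg-Cx_i(1-x_i)$ for every $i$. The functions $Hg-\psi$ form a precompact subset of $C(\overline\Omega)$. Hence $u-\psi\ge\delta/2$, and so $\lambda=0$, in a boundary strip whose width does not depend on the data.

Choose $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ near the complement of this strip. Choose an extension $z$ of $\xi_1-\xi_2$ with $\chi z=0$ and $\|z\|_{H^1}\le C_\delta\|\xi_1-\xi_2\|_{H^{1/2}}$. For $y=(u_1-\psi_1)-(u_2-\psi_2)$, complementarity gives
\[
\langle\lambda_1-\lambda_2,y-z\rangle=\langle\lambda_1-\lambda_2,\chi y\rangle\le0 .
\]
Testing with $y-z$ now yields $\|y\|_{H^1}\le C_\delta(\|F_1-F_2\|_{-1}+\|\xi_1-\xi_2\|_{H^{1/2}})$, and Lemma~\ref{lem:data} gives the second rate.

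The bounds for the pair follow from $\Delta(u_1-u_2)+\lambda_1-\lambda_2=f_2-f_1$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:OR}]
It suffices to treat $u$. Fix any $m$ sites. There are $m$ disjoint open cubes of side $h\asymp m^{-1/d}$ in $[3/8,5/8]^d$ that contain no site. There are also $m$ such cubes of side $h\asymp m^{-1/(d-1)}$ centered on $[3/8,5/8]^{d-1}\times\{0\}$.

Fix $0\le\phi\in C_c^\infty((-\frac12,\frac12)^d)$ with $\max\phi=\phi(0)=1$. For either family, with centers $x_i$, and for any of the three spaces $B^s_{pq}$, define the interior or boundary bump sum
\[
B=A\sum_{i=1}^N\phi\Big(\frac{\cdot-x_i}h\Big),\qquad A=\epsilon h^{s-d/p}N^{-1/p},\qquad N\in\{1,m\}.
\]
It vanishes at all sites. Since $\omega_r(B,t)_p\lesssim A(Nh^d)^{1/p}\min\{1,(t/h)^r\}$, its Besov norm is $O(\epsilon)$. For boundary bumps, taking $N=1$ if $p\le t$ and $N=m$ otherwise gives
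\begin{equation}\label{choice}
A(Nh^{d-1})^{1/t}\asymp\epsilon\,m^{-\beta_t(s,p)}.
\end{equation}
Fix smooth cutoffs $0\le\zeta_1,\zeta_2\le1$ that vanish on $[1/3,2/3]^d$, with $\zeta_1=1$ on $\Gamma$ and $\zeta_2=1$ on $\supp\zeta_1$. Let $\theta>0$ be so small that $\theta$ and $\theta\zeta_1$ have norm at most $1/2$ in all three spaces. Then let $\epsilon$ be a sufficiently small constant. Each step below exhibits two triples $(f,\psi,g)\in\mathcal A$ with equal samples.

\emph{The exponent $a$.} Compare $(0,-\theta,0)$ and $(B,-\theta,0)$, with interior bumps. The obstacle is inactive, so the solutions are at distance $\gtrsim\|B\|_{-1}$. For $N=m$, testing with a fixed cutoff gives $\|B\|_{-1}\gtrsim h^s$. For $N=1$, testing with $B$ gives $\|B\|_{-1}\gtrsim h^{s-d/p+d/2+1}$. Together these yield $m^{-a}$. If $(d,p)=(2,1)$, take $N=1$ and test with
\[
\min\Big\{1,\frac{(-\log(4|x-x_1|))_+}{-\log(4h)}\Big\},
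\]
whose $H^1$ norm is $\asymp(\log m)^{-1/2}$. This yields $\Lambda_mm^{-a}$.

\emph{The exponent $b$.} Compare $(0,-\theta,0)$ and $(0,-\theta,B)$, with boundary bumps and $t=2$ in \eqref{choice}. Restrict the Gagliardo integral to pairs of points in the same cube. By the trace theorem, the squared distance is $\gtrsim NA^2h^{d-2}\asymp m^{-2b}$.

\emph{The exponent $c$.} Take interior bumps for $\check\BB$, with $N=1$ if $\check p\le2$ and $N=m$ otherwise. Then $\|B\|_{H^1}\asymp m^{-c}$. We construct a smooth $\Psi$ with
\begin{equation}\label{Psi}
-\Delta\Psi\ge|\Delta B|,\qquad\|\Psi\|_{\check\BB}+\|\Psi\|_{C^{r+2}(\overline\Omega\setminus(1/3,2/3)^d)}\lesssim\epsilon .
\end{equation}
If $\check p>2$, then $|\Delta B|\lesssim\epsilon h^{\check s-2}\lesssim\epsilon$, and $\Psi=-C\epsilon|x|^2$ works. If $\check p\le2$, take $\Psi=CA\Phi((x-x_1)/h)$, where
\[
\Phi(y)=-\log(1+|y|^2)\quad(d=2),\qquad\Phi(y)=(1+|y|^2)^{1-d/2}\quad(d\ge3).
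\]
As $-\Delta\Phi>0$ everywhere, the first condition holds for large $C$. We have $|\Phi|\lesssim\log(2+|y|)$ and $|\nabla^i\Phi|\le C_i(1+|y|)^{-i}$ for $i\ge1$. On $\mathbb R^d$ this gives $\omega_r(\Phi,t)_{\check p}\lesssim t^r$ for $t\le1$. Splitting at $|y|=2rt$ gives $\omega_r(\Phi,t)_{\check p}\lesssim t^{d/\check p}\log(2+t)$ for $t\ge1$. Since $d/\check p<\check s<r$, the homogeneous Besov seminorm of $\Phi$ is finite. Scaling and $A\log(2/h)\lesssim\epsilon$ now give the second condition in \eqref{Psi}.

For $i=0,1$ consider
\[
f=-\zeta_2\Delta\Psi,\qquad\psi_i=\Psi+iB-\theta\zeta_1,\qquad g=\zeta_1\Psi .
\]
The solution is $u_i=\Psi+iB$, because $-\Delta u_i-f=-(1-\zeta_2)\Delta u_i$ is nonnegative and vanishes where $u_i>\psi_i$. The distance is $\|B\|_{H^1}\asymp m^{-c}$.

All triples so far satisfy $g\ge\psi+\theta$ on $\Gamma$. This proves the lower bound for the restricted class when $\delta\le\theta$.

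\emph{The exponent $b^*$.} Let $B$ be a boundary bump sum and $T=\sqrt{2A/\theta}\le1$. The function $\frac\theta2(T-x_d)_+^2$ solves the zero-obstacle problem with source $-\theta$, and dominates $B$ on $\Gamma$. By \eqref{classical}, $\W(-\theta,B|_\Gamma)$ vanishes for $x_d\ge T$. The Cauchy--Schwarz inequality along vertical segments gives
\begin{equation}\label{layer}
\|\nabla\W(-\theta,B|_\Gamma)\|_{L^2}^2\ge T^{-1}\|B\|_{L^2(\Gamma)}^2\asymp A^{3/2}Nh^{d-1}.
\end{equation}
Compare $(-\theta,0,0)$, whose solution is zero, with $(-\theta,0,B)$. By \eqref{choice} with $t=3/2$, the distance is $\gtrsim m^{-b^*}$.

\emph{The exponent $c^*$.} Compare $(-\theta,0,0)$ with $(-\theta,-B,0)$, using boundary bumps for $\check\BB$ and $t=3/2$. The second solution is $u=-B+\W(-\theta-\Delta B,B|_\Gamma)$. Since $1\le N\lesssim h^{-d}$, we have $\|B\|_{H^1}\lesssim h^{dc}\lesssim m^{-c}$. By \eqref{classical} and \eqref{layer}, $m^{-c^*}\lesssim\|u\|_{H^1}+m^{-c}$. Thus $m^{-c^*}\lesssim R_m^*+m^{-c}\lesssim R_m^*$, by the step for $c$.
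\end{proof}

\section{Norm discretization}\label{sec:norm}
\subsection{$L^t$ and $H^{1/2}$ norm discretization}
The next lemma adapts the norm comparisons of \cite[Section 6]{BDPS} to the smooth interpolant.

\begin{lemma}\label{lem:norm}
For $z\in C(\Gamma)$ and $1\le t\le2$,
\[
\|S_\ell z\|_{L^t(\Gamma)}\lesssim\|z\|_{*,t,\Gamma},\qquad\|S_\ell z\|_{H^{1/2}}\lesssim\|z\|_{*,H^{1/2}}.
\]
For Lipschitz $z$, each of $\|z\|_{*,t}$, $\|z\|_{*,t,\Gamma}$ and $\|z\|_{*,H^{1/2}}$ is bounded, up to a constant, by the corresponding continuous norm plus $\eta^{1/2}\Lip(z)$.
\end{lemma}

\begin{proof}
The first bound follows from the locality and boundedness of the $L_x$. For $x,y\in\Gamma$ with $|x-y|\ge\eta$, write
\[
S_\ell z(x)-S_\ell z(y)=\sum_{x',y'\in\bar G_\ell}L_{x'}(x)L_{y'}(y)\,(z(x')-z(y')).
\]
There are boundedly many nonzero terms, and in each $|x'-y'|\lesssim|x-y|$. For $|x-y|<\eta$, the difference equals $\sum_{x'}(L_{x'}(x)-L_{x'}(y))(z(x')-z(y'))$, where $y'$ is a boundary node nearest to $x$. Here $|x'-y'|\lesssim\eta$, the coefficients are $O(|x-y|/\eta)$, and $\int_{\Gamma\cap\{|x-y|<\eta\}}|x-y|^{2-d}\,dy\lesssim\eta$. In both cases a pair $x'\ne y'$ contributes at most $C\eta^{2d-2}|z(x')-z(y')|^2|x'-y'|^{-d}$ to the Gagliardo integral. This proves the second bound.

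For the last claim, average over the disjoint neighborhoods of radius $\eta/4$ of the nodes. Values change by $O(\eta\Lip(z))$, and distances between distinct nodes by a bounded factor. For the seminorm use also $\eta^{2d-2}\sum_{x\ne y\in\bar G_\ell}|x-y|^{-d}\lesssim\eta^{-1}$.
\end{proof}

\subsection{Discrete approximation of the duality pairing}
A direct quadrature estimate for $\int\mu w$ is linear in the local approximation errors, whereas we need their squares. We use the following alternative instead.

\begin{lemma}\label{lem:tri}
There is $C=C(d,r)$ such that, for $w,\mu\in C(\overline\Omega)$ and $Q\in\DD_\ell$, at least one of the following holds, with $\|\cdot\|$ the norm of $L^\infty(Q^*)$:
\[
\text{\rm(I)}\ \|w\|\le CE_Q(w),\qquad\text{\rm(II)}\ \|\mu\|\le CE_Q(\mu),\qquad\text{\rm(III)}\ \|w\|\|\mu\|\le C\max_{G_\ell\cap Q^*}|w\mu| .
\]
\end{lemma}

\begin{proof}
The grid $G_\ell\cap Q^*$ has more than $2r$ points in each direction, so no product of two nonzero elements of $\Pi_r$ vanishes on it. Up to translation and scaling there are finitely many such grids. By compactness, $\max_{G_\ell\cap Q^*}|PP'|\ge c_0\|P\|\|P'\|$ for all $P,P'\in\Pi_r$, with $c_0>0$.

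Suppose $E_Q(w)<\epsilon\|w\|$ and $E_Q(\mu)<\epsilon\|\mu\|$. Applying this bound to best approximations of $w$ and $\mu$ gives
\[
\max_{G_\ell\cap Q^*}|w\mu|\ge\big(c_0(1-\epsilon)^2-\epsilon(2+\epsilon)\big)\|w\|\|\mu\| .
\]
For small $\epsilon$ this is (III).
\end{proof}

\subsection{Discrete residual control}
Put $\|(v,\mu)\|_\U=\max\{\|\Delta v+\mu\|_\BB,\|\mu\|_\BB,\|v\|_{\check\BB}\}$.

\begin{theorem}\label{thm:control}
Let $(u,\lambda)$ solve \eqref{prob} with data in $\mathcal A$, and let $k\le\bar k\le\ell$. Every pair with $\|(v,\mu)\|_\U<\infty$ satisfies
\begin{equation}\label{control}
\|(u,\lambda)-(v,\mu)\|_U^2\lesssim\LL(v,\mu)+\RR(k,\bar k)+\|(v,\mu)\|_\U^2\,\RR(\ell,\ell).
\end{equation}
If $k=\bar k=\ell$, $v\ge\psi$ and $\mu\ge0$, the penalty $\PP$ may be omitted from $\LL$.
\end{theorem}

\begin{proof}
Let $\mathcal E$ be the right-hand side of \eqref{control}, and let $w,R,e$ be as in \eqref{res}. Put $W=S_\ell w$. Apply Lemma~\ref{lem:data} at level $\ell$ to $v$, $\mu$, $\Delta v+\mu$ and the interpolated data. Since $\RR(\ell,\ell)\lesssim\RR(k,\bar k)$ and $t^{3/2}\le1+t^2$,
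\begin{multline}\label{rem}
\nu_\ell|E_\ell(R)|_\gamma^2+\nu_\ell|E_\ell(\mu)|_\gamma^2+\eta^{-2}|E_\ell(w)|_2^2+K_k^{1/2}|E_\ell(w)|_{\tau,\Gamma}^{3/2}\\
+\|w-W\|_{H^1}^2+D_k(\hat\xi-S_\ell\hat\xi)\lesssim\mathcal E .
\end{multline}

\emph{A nearby nonnegative pair.} Assign to each $Q\in\DD_\ell$ the first type in Lemma~\ref{lem:tri} that applies. Set
\[
\zeta_Q=(1-4\eta^{-1}\dist(\cdot,Q))_+,\qquad t_Q=\max_QW_-,\qquad\chi=\max_{Q\text{ of type I}}\zeta_Q,
\]
with $\chi=0$ if no cell has type I. Define
\[
\tilde w=(1-\chi)\Big(W+\sum_Qt_Q\zeta_Q\Big),\qquad
\tilde\mu=\begin{cases}0&\text{on cells of type II},\\ \mu_+&\text{elsewhere}.\end{cases}
\]
Both functions are nonnegative.

Put $\sigma_Q=\pi_Q(w)+E_Q(w)$. By \eqref{local} and \eqref{bern}, $t_Q\lesssim\sigma_Q$. If $Q$ has type I, then $|W|+\eta|\nabla W|\lesssim\|w\|_{L^\infty(Q^*)}\lesssim\sigma_Q$ on $\supp\zeta_Q$. Hence
\[
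|\tilde w-W|+\eta|\nabla(\tilde w-W)|\lesssim\sum_Q\sigma_Q\mathbf 1_{\supp\zeta_Q}.
\]
These supports have bounded overlap, and they meet $\Gamma$ only if $Q$ does. Thus $\|\tilde w-W\|_{H^1}\lesssim\eta^{-1}|\sigma|_2$ and $\|\tilde w-W\|_{L^\tau(\Gamma)}\lesssim|\sigma|_{\tau,\Gamma}$. Also $|\tilde\mu-\mu|\lesssim\pi_Q(\mu)+E_Q(\mu)$ a.e.\ on every $Q$. By the trace theorem, \eqref{neg}, \eqref{rem} and the definition of $\PP$,
\begin{equation}\label{near}
\|\tilde w-w\|_{H^1}^2+D_k(\tilde w-W)+\|\tilde\mu-\mu\|_{-1}^2\lesssim\mathcal E .
\end{equation}

\emph{Complementarity.} The product $\tilde\mu\tilde w$ vanishes on cells of types I and II. On a cell $Q$ and its neighbors, $W$ depends only on nodes in $Q^*$. Therefore $\tilde w\lesssim\|w\|_{L^\infty(Q^*)}$ on $Q$. Using (III) on the remaining cells, we get
\[
\int_\Omega\tilde\mu\tilde w\lesssim\eta^d\sum_Q\max_{G_\ell\cap Q^*}|w\mu|\lesssim\|\mu w\|_{*,1}\le\mathcal E .
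\]

\emph{The residuals.} By \eqref{local}, $|R|\lesssim\max_{G_\ell\cap Q^*}|R|+E_Q(R)$ on $Q$. So $\|R\|_{-1}^2\lesssim\mathcal E$, by \eqref{neg} and \eqref{rem}. The identity
\[
\Delta\tilde w+\tilde\mu+\hat F=R+\Delta(\tilde w-w)+(\tilde\mu-\mu)
\]
and \eqref{near} give $\|\Delta\tilde w+\tilde\mu+\hat F\|_{-1}^2\lesssim\mathcal E$. On $\Gamma$ we have
\[
\tilde w-\xi=(\tilde w-W)+S_\ell e+(S_\ell\hat\xi-\hat\xi)+(\hat\xi-\xi).
\]
The four terms are controlled by \eqref{near}, Lemma~\ref{lem:norm}, \eqref{rem} and \eqref{dataerr}, respectively. Hence $D_k(\tilde w-\xi)\lesssim\mathcal E$.

\emph{Conclusion.} Since $[\hat F]_\rho\lesssim K_k$, Corollary~\ref{cor:loss} gives $\|u-\psi-\tilde w\|_{H^1}^2\lesssim\mathcal E$. Estimate \eqref{control} now follows from
\[
u-v=(u-\psi-\tilde w)+(\tilde w-w)+(\psi-\hat\psi),\qquad\Delta(u-v)+\lambda-\mu=\hat f-f-R .
\]

For the last claim, observe that $\pi_Q$ entered only through the first inequality in \eqref{bern}. If $k=\ell$ and $v\ge\psi$, then $w\ge\psi-S_\ell\psi\ge-CE_Q(\psi)$ on $Q$. If also $\mu\ge0$, we may replace $\pi_Q(w)$ by $CE_Q(\psi)$ and $\pi_Q(\mu)$ by zero. The resulting penalty is $O(\RR(\ell,\ell))$, by Lemma~\ref{lem:data}.
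\end{proof}

\subsection{Attainment of the optimal rate}
Let $\mathcal N_n$ be the $\tanh$ networks with two hidden layers and at most $n$ parameters. By \cite[Theorem 5.1]{DLM}, layers of widths $O(N)$ and $O(N^d)$ approximate the unit ball of $C^{r+4}(\overline\Omega)$ in $C^{r+2}$ with error $O(N^{-2}\log^{r+2}N)$. We use only the consequence that, for some $\vartheta>0$ and all large $n$,
\begin{equation}\label{approx}
\inf_{z_n\in\mathcal N_n}\|z-z_n\|_{C^{r+2}}\lesssim n^{-\vartheta}\|z\|_{C^{r+4}}.
\end{equation}

\begin{theorem}\label{thm:net}
There are integers $A_1,A_2$, depending only on $d$, $r$ and the Besov parameters, with the following property. For sufficiently large $m$, take balanced $k,\bar k$, let $\ell=A_2\bar k$ and $n\ge m^{A_1}$, and put
\[
\Sigma=\{(v,\mu)\in\mathcal N_n\times\mathcal N_n:\ \|v\|_{C^{r+2}}+\|\mu\|_{C^{r+2}}\le m^{A_1}\}.
\]
For all data in $\mathcal A$, every $(v,\mu)\in\Sigma$ with $\LL(v,\mu)\le\inf_\Sigma\LL+\RR(k,\bar k)$ satisfies
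\[
\|(u,\lambda)-(v,\mu)\|_U+\LL(v,\mu)^{1/2}\lesssim R_m^* .
\]
\end{theorem}

\begin{proof}
Write $\RR=\RR(k,\bar k)\asymp(R_m^*)^2$. We construct an element of $\Sigma$ with loss $O(\RR)$. Below, $P$ denotes a power of $m$ that may change from line to line. Its exponent is independent of $m$, of the data and of the parameter $\epsilon$.

\emph{A problem with smooth data.} Put
\[
\Xi=S_j(g-\psi)+\|g-\psi-S_j(g-\psi)\|_{L^\infty(\Gamma)},
\]
so that $\Xi\ge0$ on $\Gamma$. By Lemma~\ref{lem:E}, the added constant decays geometrically in $j$. If $j$ is a large fixed multiple of $\bar k$, Lemma~\ref{lem:data} and \eqref{dataerr} give $D_k(\Xi-\hat\xi)\lesssim\RR$. The $C^{r+4}$ norms of $\Xi,\hat\psi,\hat F$, as well as $\Lip(\hat\xi)$ and $K_k$, are at most $P$.

Let $w^\circ=\W(\hat F,\Xi|_\Gamma)$, with multiplier $\lambda^\circ$. On a convex domain, $\|z\|_{H^2}\lesssim\|\Delta z\|_{L^2}$ for $z\in H^1_0$ \cite{Gri}. Applying this to $w^\circ-\Xi$ and using \eqref{LS}, we get $\|\lambda^\circ\|_{L^\infty}+\|w^\circ\|_{H^2}\le P$.

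\emph{Smoothing.} Fix a probability density $\varrho\in C_c^\infty(\Omega)$. For $0<\epsilon\le1/2$ and $y\in\Omega$, put $z_y(x)=z((1-\epsilon)x+\epsilon y)$ and $Tz=\int z_y\varrho(y)\,dy$. The operator $T$ preserves nonnegativity, and $\Delta Tz=(1-\epsilon)^2T\Delta z$. Integration along segments and differentiation of the kernel give
\[
\|z_y-z\|_{L^2}\lesssim\epsilon\|z\|_{H^1},\qquad\|z_y-z\|_{H^1}\lesssim\epsilon\|z\|_{H^2},\qquad\|Tz\|_{C^{r+4}}\lesssim\epsilon^{-d-r-4}\|z\|_{L^1}.
\]
Set $w_\epsilon=Tw^\circ+\epsilon$ and $\mu_\epsilon=(1-\epsilon)^2T\lambda^\circ+\epsilon$. Both are at least $\epsilon$, and
\[
|\Delta w_\epsilon+\mu_\epsilon+\hat F|=|\hat F-(1-\epsilon)^2T\hat F+\epsilon|\le P\epsilon,\qquad\|w_\epsilon-w^\circ\|_{H^1}\le P\epsilon .
\]
Since $\lambda^\circ_yw^\circ_y=0$, we have $\int\lambda_y^\circ w_{y'}^\circ=\int\lambda_y^\circ(w^\circ_{y'}-w^\circ_y)\le P\epsilon$ for all $y,y'\in\Omega$. Hence $\int\mu_\epsilon w_\epsilon\le P\epsilon$.

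\emph{Networks.} Suppose that $v$ and $\mu$ are within $\epsilon/2$ of $\hat\psi+w_\epsilon$ and $\mu_\epsilon$ in $C^{r+2}$. In the notation \eqref{res}, we then have $w,\mu\ge\epsilon/2$ and
\[
\|R\|_{L^\infty}+\|\mu w\|_{L^1}+D_k(w-\Xi)\le P\epsilon .
\]
Fix $\epsilon$ as a negative power of $m$ with $P\epsilon\le\RR$. Then $D_k(e)\lesssim\RR$. By \eqref{approx}, such a pair exists in $\Sigma$ once $A_1$ is large enough.

\emph{Collocation.} The Lipschitz constants of $w,\mu,\mu w,e$ are now bounded by a fixed power of $m$. For $A_2$ large, \eqref{bern} gives $\PP=0$, and Lemma~\ref{lem:norm} gives
\[
\LL(v,\mu)\lesssim\nu_\ell\RR^2+\|\mu w\|_{L^1}+D_k(e)+\RR\lesssim\RR,
\]
because $\nu_\ell\lesssim\log m$. We also take $A_2$ so large that $m^{2A_1}\RR(\ell,\ell)\le\RR$. Since $\|\cdot\|_\U\lesssim m^{A_1}$ on $\Sigma$, Theorem~\ref{thm:control} proves the claim for every near-minimizer.
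\end{proof}

\section{Examples}\label{sec:ex}
\subsection{Example 1 (The new exponents)}
Keep one boundary bump of fixed width, and let its height $A$ tend to zero. By \eqref{layer}, a boundary perturbation of size $A$ moves the solution by at least a constant times $A^{3/4}$ in $H^1$. So the power $3/2$ in Theorem~\ref{thm:stab} cannot be increased, and the Lipschitz estimate in \cite[Theorem 4.2]{KMM} fails.

Now let $p=\bar p=\check p=2$. Then $b^*<b$ exactly when $\bar s>5/2$. For $d=2$ and $(s,\bar s,\check s)=(6,4,7)$, the rate stated in \cite[Theorem 4.1]{KMM} is $m^{-3}$, whereas $R_m^*\asymp m^{-21/8}$. For $d=5$, $\check s>17/2$ and large $s,\bar s$, the smallest exponent is $c^*$. Neither new exponent can be omitted.

\subsection{Example 2 (The remainder for admissible pairs)}
Let $p=\bar p=\check p=2$, $\bar s=\check s=t$ and $s=t-2$, with $t>\max\{13/2,\,2+d/2\}$. On a grid of width $h$, the remainder in \cite[Theorem 5.3]{KMM} has order $h^{2t-4}$.

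Take $N\asymp h^{1-d}$ boundary bumps of height $A\asymp h^{t-1/2}$ whose supports avoid the grid, and the data $(-\theta,0,B)$. The pair $(v,\mu)=(B,\theta)$ is admissible. Its Besov norms are bounded, and its loss in \cite{KMM} is zero. However, \eqref{layer} and $\|B\|_{H^1}^2\lesssim h^{2t-2}$ give
\[
\|u-v\|_{H^1}^2\gtrsim h^{3t/2-3/4}\gg h^{2t-4}.
\]
A boundary layer term in the remainder is therefore needed even for admissible pairs.

\subsection{Example 3 (The finer collocation grid)}
Let $\psi=0$ and $f=-\theta$, with $\theta$ small. Let $O$ be the ball of radius $1/4$ at the center of $\Omega$. Let $u$ be the radial $C^1$ function with $u=0$ in $O$ and $\Delta u=\theta$ outside. It is smooth near $\Gamma$ and solves \eqref{prob} with smooth data in $\mathcal A$. Its multiplier is $\lambda=\theta\mathbf 1_O$.

Fix a smooth function supported in the unit ball, orthogonal to $\Pi_r$, with positive integral over a half-space through the origin. Let $\varphi$ be a sum of $\asymp\eta^{1-d}$ disjoint copies at scale $\eta$, centered on $\partial O$, with the half-space pointing into $O$. For small $\eta$,
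\[
\int\lambda\varphi\gtrsim\eta,\qquad\|\varphi\|_{H^1}\lesssim\eta^{-1/2},\qquad\Big|\int\mu\varphi\Big|\lesssim|E_\ell(\mu)|_1\lesssim\eta^s\|\mu\|_\BB .
\]
Hence $\|\lambda-\mu\|_{-1}^2+\eta^{2s}\|\mu\|_\BB^2\gtrsim\eta^3$ for every $\mu\in\BB$. Any valid bound for the squared error that contains the term $\eta^{2s}\|\mu\|_\BB^2$ is thus at least of order $\eta^3$. With collocation on the data grid, $\eta\asymp m^{-1/d}$, it cannot certify an error below order $m^{-3/(2d)}$. This is why $\ell$ is allowed to exceed $k$ in \eqref{loss}.

\section{Conclusion}
Contact between the obstacle and the boundary datum changes the optimal recovery rate of the obstacle problem. On the cube, the rate is determined by the five exponents in \eqref{exps}. The loss \eqref{loss} accounts for the boundary layer and for violations of the constraints, and its near-minimizers attain this rate. Optimality here refers to the number of data samples. The network size and the number of collocation points are polynomial in $m$ and have not been optimized, and we make no claim about the convergence of a training algorithm.

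\end{document}
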